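# EXACT LEARNING AT EVERY REVISION RATE IN MEAN FIELD GAMES WITH CONGESTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider finite-state continuous-time mean field games in which congestion determines how long actions take. Best-response state–policy dynamics are known to approach stationary equilibrium under three conditions: revisions become rare, the congestion potential is convex, and agents can compute the stationary population generated by the current policy distribution. We remove all three. Our agents best-respond to the sojourn times they currently observe, and switch with probability equal to their relative gain divided by a private counter. The rule has no tuning parameter, and its mean counter stays bounded. It converges to the equilibrium set at every fixed revision rate, under both exogenous and event-driven revision, for every smooth potential that defines locally Lipschitz completion rates. A change of rule is necessary: we show that ordinary best response has asymptotic error at most linear in the revision rate, and that every trajectory of a two-state game attains this order. For convex potentials and fixed rates below a threshold, we also prove exact convergence of a model-free rule that uses only realized rewards.

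## 1 INTRODUCTION

Mean field games (MFGs) describe large populations of agents who interact through their aggregate distribution (Huang et al., 2006; Lasry & Lions, 2007). Learning in these games is delicate when the population moves while the agents adapt. For myopic adjustment, global convergence has been proved in settings with two relevant strategies (Neumann, 2024) and in ride-hailing games with three locations (Li et al., 2026). Pedroso et al. (2025) study the stability of joint state–policy dynamics when interaction enters through rewards. For ergodic diffusion games, Bai et al. (2026) show that self-fictitious play has an error of the order of the square root of its update rate.

In many service and transport systems, congestion acts on the duration of an action. Courcoubetis & Dimakis (2025) treat such games variationally. The work closest to ours is Anonymous (2026), whose model we adopt. There, sojourn times are the gradient of a convex potential. Agents revise their policies at Poisson times or at action completions, using the payoffs that *would* prevail once the population had settled. Theorems 11 and 13 of that paper show that the limit points of best-response dynamics approach equilibrium as the revision parameter tends to zero, without a rate. Its appendices obtain exact convergence for vanishing revision schedules and for Brown–von Neumann–Nash and replicator protocols. All these results use convexity and the hypothetical stationary payoffs, whose evaluation requires the potential and the entire policy distribution.

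We ask whether agents can reach equilibrium exactly, at any revision rate, from the congestion they actually see. Observed payoffs lag behind earlier revisions, so a switch that looks profitable can lower the policy potential. We bound this loss in terms of the mass of agents who switch. Several ingredients come from earlier work:

- The policy potential and the entropy function are those of Anonymous (2026); the latter is related to the Lyapunov function of Massoulié (2007).
- Gain-dependent switching is the tempered best response of Zusai (2018), and our model-free rule is a form of proportional imitation (Schlag, 1998).
- Stability for small gains is a familiar principle in feedback optimization (Hauswirth et al., 2021).
- Park (2022) adapts a common revision rate in games with delayed payoffs. Our private counters serve a similar purpose, and their analysis borrows the logarithmic self-bounding idea used for AdaGrad (Ward et al., 2020).

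**Contributions.** (i) We prove an exponential tracking estimate that holds under arbitrary revision, uniformly over policy distributions, and without convexity (Theorem 4). (ii) We sharpen the rare-revision limit of Anonymous (2026) to a linear bound and show that this order is optimal (Theorem 5). (iii) Our main result is exact convergence from observed congestion at every fixed revision rate, with a quantitative bound (Theorem 6). At small rates the counters can be dropped, and we obtain last-iterate rates for convex potentials and convergence to a single equilibrium for analytic ones (Theorem 7). (iv) We prove exact convergence from realized rewards alone (Theorem 8). This addresses, at the mean field level, the model-free problem posed by Anonymous (2026).

## 2 CONTINUOUS-TIME MFG WITH A REGULAR POTENTIAL

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\mathcal I=\mathcal S\times\mathcal A$. We write $\mathcal P(E)$ for the probability simplex on $E$, $\|\cdot\|$ for the $\ell^1$ norm, and $\odot$ for the componentwise product. The population has mass one; mass $m$ reduces to this case on replacing $G$ below by $G(m\,\cdot)/m$.

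An agent who completes the pair $i=(s,a)$ earns $r_i>0$ and moves to $s'$ with probability $P^a_{ss'}$. At population $\mu\in\mathcal P(\mathcal I)$, the completion flows $x=x(\mu)$ solve Little's law
$$\mu=x\odot\tau(x),\qquad \tau=\nabla G. \tag{1}$$
Each agent holding $i$ completes it at rate $\lambda_i(\mu)=1/\tau_i(x(\mu))$.

**Assumption 1** (Regular potential). *The function $G$ is $C^2$ near $\mathbb R_+^{\mathcal I}$. On this orthant, $\tau>0$, $x\cdot\tau(x)\to\infty$ as $\|x\|\to\infty$, and $x\mapsto x\odot\tau(x)$ has a nonsingular Jacobian.*

The last two conditions say exactly that (1) has a unique solution depending locally Lipschitz on $\mu\ge0$ (Appendix A.1). They hold for every convex $G$ with positive gradient. They also hold for every polynomial with nonnegative coefficients and positive linear terms, such as the nonconvex $x_1+x_2+x_1x_2$.

**Assumption 2** (Weak communication). *There is a set $\mathcal S_1\subseteq\mathcal S$ in which each state is accessible from each other under some deterministic stationary policy. All remaining states are transient under every stationary policy.*

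Both assumptions are in force throughout. A population $\mu$ is a *stationary equilibrium population* if it is invariant under a stationary policy that, for the fixed rates $\lambda(\mu)$, maximizes long-run reward per unit time from every initial state. We denote the set of these populations by $\mathcal E^*_{\mathcal I}$.

Let $\Pi$ be the set of deterministic policies whose transition matrix $P^\pi_{ss'}=P^{\pi(s)}_{ss'}$ has one recurrent class, and let $q^\pi$ be its invariant distribution. Put $\rho^\pi_{sa}=q^\pi_s\mathbf 1_{\{a=\pi(s)\}}$, and let $\mathbf R$ have columns $\rho^\pi$. The payoff of $\pi$ at the *current* congestion is
$$\widehat H_\pi(\mu)=\frac{r\cdot\rho^\pi}{\rho^\pi\cdot\tau(x(\mu))}.$$
For $\nu\in\mathcal P(\Pi)$, let $\bar\chi^\nu$ solve
$$\nu=\chi\odot\mathbf R^\top\tau(\mathbf R\chi). \tag{2}$$
Set $\bar x^\nu=\mathbf R\bar\chi^\nu$ and $\bar\mu^\nu=\bar x^\nu\odot\tau(\bar x^\nu)$. The *stationary* payoffs, the exploitability and the policy potential are
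$$H(\nu)=\widehat H(\bar\mu^\nu),\qquad \mathrm{Expl}(\nu)=\max_\pi H_\pi(\nu)-\nu\cdot H(\nu),\qquad \Phi(\nu)=\sum_\pi\nu_\pi\log H_\pi(\nu)-G(\bar x^\nu).$$
Let $\mathcal E^*_\Pi=\{\nu:\mathrm{Expl}(\nu)=0\}$. The next proposition shows which facts from Anonymous (2026) survive without convexity. Smoothness at a boundary point means that a smooth local extension exists.

**Proposition 3.** *(i) Equations (1) and (2) have unique nonnegative solutions. They are $C^1$ in $\mu$ and $\nu$, and analytic if $G$ is analytic. (ii) We have $\partial_\pi\Phi=\log H_\pi-1$. If $G$ is convex, then $\Phi$ is concave, and $H$ is constant on every segment on which $\Phi$ is constant. (iii) The set $\mathcal E^*_\Pi$ is nonempty, and $\bar\mu^\nu\in\mathcal E^*_{\mathcal I}$ for all $\nu\in\mathcal E^*_\Pi$.*

By compactness, rates and payoffs are Lipschitz and bounded above and away from zero. Unless stated otherwise, $c,C>0$ denote constants that depend only on the game and may change from line to line.

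## 3 STATE–POLICY DYNAMICS UNDER ARBITRARY REVISION

Let $\eta\in\mathcal P(\mathcal S\times\Pi)$ be the joint distribution of states and policies. It determines $\nu_\pi=\sum_s\eta_{s,\pi}$ and $\mu_{sa}=\sum_{\pi:\pi(s)=a}\eta_{s,\pi}$; we write $\mu=B\eta$. The completion flows, arrival flows and frozen vector field are
$$X_{s,\pi}=\eta_{s,\pi}\lambda_{s,\pi(s)}(\mu),\qquad A_{s,\pi}=\sum_{s'}X_{s',\pi}P^\pi_{s's},\qquad F(\eta)=A-X.$$

We treat the two revision mechanisms together. Under *exogenous revision*, opportunities arrive at Poisson rate $\kappa>0$, and we set $O=\eta$. Under *event-driven revision*, an opportunity follows each completion with probability $\kappa\in(0,1]$, and we set $O=A$. These are the *admissible* values of $\kappa$. In both cases $o_\pi:=\sum_sO_{s,\pi}$ lies between $c\nu_\pi$ and $C\nu_\pi$.

If a revising agent switches from $\pi$ to $\sigma$ with probability $p_{\pi\sigma}$, then
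$$\dot\eta_{s,\pi}=F_{s,\pi}(\eta)+\kappa\sum_\sigma\big(O_{s,\sigma}p_{\sigma\pi}-O_{s,\pi}p_{\pi\sigma}\big). \tag{3}$$
Since $F$ preserves $\nu$, Proposition 3(ii) gives
$$\dot\Phi=\kappa\sum_{\pi,\sigma}o_\pi p_{\pi\sigma}\log\frac{H_\sigma(\nu)}{H_\pi(\nu)}. \tag{4}$$

The population $\bar\eta^\nu_{s,\pi}=\bar\chi^\nu_\pi q^\pi_s\tau_{s,\pi(s)}(\bar x^\nu)$ has policy marginal $\nu$, aggregates to $\bar\mu^\nu$, and is a zero of $F$. Define the *lag* and the target set by
$$\ell(\eta)=\|\eta-\bar\eta^{\nu(\eta)}\|,\qquad \mathcal E^*=\{\bar\eta^\nu:\nu\in\mathcal E^*_\Pi\}=\{\ell=\mathrm{Expl}=0\}.$$
A trajectory *converges exactly* if $\operatorname{dist}(\eta(t),\mathcal E^*)\to0$. By Proposition 3(iii), this implies $\operatorname{dist}(\mu(t),\mathcal E^*_{\mathcal I})\to0$.

**Theorem 4** (Uniform exponential tracking). *Let $\eta$ be any absolutely continuous path in $\mathcal P(\mathcal S\times\Pi)$, and put $u=\dot\eta-F(\eta)$. For $t\ge t_0$,*
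$$\ell(t)\le Ce^{-c(t-t_0)}\ell(t_0)+C\int_{t_0}^te^{-c(t-t')}\|u(t')\|\,dt', \tag{5}$$
$$\int_{t_0}^t\ell^2\le C\ell(t_0)^2+C\int_{t_0}^t\|u\|^2. \tag{6}$$

The constants do not deteriorate when policy masses tend to zero. The theorem needs no convexity, but the potential structure cannot be replaced by monotonicity of $\tau$ (Remark 13).

## 4 STATE–POLICY DYNAMICS WITH STATIONARY PAYOFFS

The dynamics in Theorems 11 and 13 of Anonymous (2026) are (3) with $p_{\pi\sigma}=\gamma_\sigma(t)$, where $\gamma(t)\in\mathcal P(\Pi)$ is measurable and supported on the maximizers of $H(\nu(t))$. We determine the order of their error.

**Theorem 5** (Sharp error of ordinary best response). *Under either mechanism, the following hold for every admissible $\kappa$.*

*(i) Every solution satisfies $\operatorname{dist}(\nu(t),\mathcal E^*_\Pi)\to0$ and $\ell(t)\le C(e^{-ct}+\kappa)$. Hence*
$$\limsup_{t\to\infty}\operatorname{dist}(\eta(t),\mathcal E^*)\le C\kappa.$$

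*(ii) In a fixed game with two states, two actions and a convex quadratic potential, every solution satisfies*
$$\liminf_{t\to\infty}\operatorname{dist}(\mu(t),\mathcal E^*_{\mathcal I})\ge\frac{\kappa}{6(1+\kappa)}.$$

Remark 37 of Anonymous (2026) constructs one nonconvergent event-driven trajectory in a game where all policies are always tied. Part (ii) uses the same transitions, but covers both mechanisms, all initial conditions and all ways of breaking ties. The error persists because agents keep exchanging equally good policies and must travel after each exchange.

## 5 STATE–POLICY DYNAMICS WITH OBSERVED CONGESTION

Agents now know their own decision problem $(P,r)$ and observe the current sojourn times. They do not know $G$, $\nu$ or $\kappa$. The relative gain available to a user of $\pi$ is
$$d_\pi=1-\frac{\widehat H_\pi(\mu)}{\max_\sigma\widehat H_\sigma(\mu)}\in[0,1).$$
Let $\gamma(t)\in\mathcal P(\Pi)$ be measurable and supported on the maximizers of $\widehat H(\mu(t))$.

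**Counter rule.** Each agent keeps an integer $n$, initially $1$. At a revision opportunity, a user of $\pi$ switches with probability $d_\pi/n$ to a policy drawn from $\gamma$. If it switches, it then increases $n$ by one with probability $d_\pi$.

Let $\eta^n$ be the part of the population with counter $n$, so that $\eta=\sum_n\eta^n$. Define $\nu^n,X^n,A^n,O^n,o^n$ from $\eta^n$ as above, using the rates $\lambda(\mu)$ of the whole population. The dynamics are
$$\dot\eta^n_{s,\pi}=A^n_{s,\pi}-X^n_{s,\pi}-\frac{\kappa d_\pi}{n}O^n_{s,\pi}+\kappa\gamma_\pi\sum_\sigma\left[\frac{d_\sigma(1-d_\sigma)}{n}O^n_{s,\sigma}+\frac{d_\sigma^2}{n-1}O^{n-1}_{s,\sigma}\right], \tag{7}$$
where the last term is omitted for $n=1$. A solution is a nonnegative family of total mass one whose components are absolutely continuous and satisfy (7) almost everywhere. Its mean counter is $N(t)=\sum_nn\|\eta^n(t)\|$.

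**Theorem 6** (Exact convergence at every revision rate). *Under either mechanism and for every admissible $\kappa$, system (7) has a global solution from every initial state–policy population, and every solution converges exactly. Moreover, with $K=1+\kappa\log(2+\kappa)$,*
$$\sup_{t\ge0}N(t)\le CK,\qquad \int_0^\infty\big(\mathrm{Expl}^2+\ell^2\big)\,dt\le\frac{CK^2}{\kappa}. \tag{8}$$

Thus the average of $\mathrm{Expl}+\ell$ over $[0,T]$ is $O(K/\sqrt{\kappa T})$, with no error floor. The counters do not amount to a vanishing revision schedule: at all times, at least half of the agents have $n\le2CK$.

For small fixed $\kappa$, no memory is needed and more can be said.

**Theorem 7** (Convergence without counters). *There is $\kappa_0>0$, depending only on the game, such that the following hold for (3) with $p_{\pi\sigma}=d_\pi\gamma_\sigma$, under either mechanism and for each $\kappa\in(0,\kappa_0]$.*

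*(i) Global solutions exist, and all of them converge exactly.*

*(ii) If $G$ is convex, then $\max\Phi-\Phi(\nu(t))=O(1/t)$ and $\mathrm{Expl}+\ell=O(t^{-1/2})$.*

*(iii) If $G$ is real analytic, then the expected total number of switches per agent is finite, and $\eta(t)$ converges to a single point of $\mathcal E^*$.*

## 6 STATE–POLICY DYNAMICS WITH REALIZED REWARDS

We finally remove all knowledge of the model. The reward rate currently earned per capita by the users of $\pi$ is
$$Y_\pi=\frac1{\nu_\pi}\sum_sr_{s,\pi(s)}X_{s,\pi}.$$
A revising agent samples another agent and compares the earnings of their two groups:
$$p_{\pi\sigma}=\nu_\sigma\,[1-Y_\pi/Y_\sigma]^+. \tag{9}$$
No transition matrix or sojourn time enters this rule. The signal $Y_\pi$ is biased, however, because recent adopters have not yet reached the stationary state distribution of $\pi$.

**Theorem 8** (Exact model-free convergence). *Suppose $G$ is convex. There is $\kappa_1>0$, depending only on the game, with the following property. Under either mechanism, if $0<\kappa\le\kappa_1$ and $\nu_\pi(0)>0$ for all $\pi$, then (3) with (9) has a unique global solution, and it converges exactly.*

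Some support condition is unavoidable, since imitation never introduces an absent policy.

**Concluding Remarks.** Exact convergence in this class of games requires neither rare revision, nor stationary forecasts, nor convexity. Our constants come from compactness and are not explicit. We have not determined whether counters are necessary at large rates, and Theorem 8 covers only rates below a threshold. All signals are exact population quantities, so sampling noise in finite populations remains to be treated.

## A PROOFS FOR SECTION 2

### A.1 Little's law without convexity

Let $\mathbf M$ be an $\mathcal I\times E$ matrix whose columns are probability vectors. For $y\in\mathbb R_+^E$, put $G_{\mathbf M}(y)=G(\mathbf My)$ and
$$\Psi(y)=y\odot\nabla G_{\mathbf M}(y),\qquad \Sigma_{\mathbf M}(y)=\operatorname{diag}\nabla G_{\mathbf M}(y)+\operatorname{diag}(\sqrt y)\,\nabla^2G_{\mathbf M}(y)\operatorname{diag}(\sqrt y).$$

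**Lemma 9.** *The matrix $\Sigma_{\mathbf M}(y)$ is positive definite. The map $\Psi$ is a bijection of $\mathbb R^E_+$ with a $C^1$ inverse, which is analytic if $G$ is.*

*Proof.* For $y>0$, the matrices $D\Psi$ and $\Sigma_{\mathbf M}$ are similar. By continuity, their determinants agree on the whole orthant. Write $\Sigma$ for the case $\mathbf M=\mathrm I$. Assumption 1 makes $\Sigma(x)$ nonsingular everywhere, and $\Sigma(0)\succ0$. Connectedness gives $\Sigma(x)\succ0$ for all $x\ge0$.

For general $\mathbf M$, fix $v\ne0$ and put $x=\mathbf My$. Define $w_i=x_i^{-1/2}\sum_e\mathbf M_{ie}\sqrt{y_e}\,v_e$ if $x_i>0$. If $x_i=0$, the sum vanishes and we set $w_i=0$. Cauchy–Schwarz gives $w_i^2\le\sum_e\mathbf M_{ie}v_e^2$, and
$$v^\top\Sigma_{\mathbf M}(y)v=w^\top\Sigma(x)w+\sum_i\tau_i(x)\Big(\sum_e\mathbf M_{ie}v_e^2-w_i^2\Big).$$
Both terms are nonnegative. The first is positive if $w\ne0$, and the second is positive if $w=0$.

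The map $\Psi$ preserves supports. It is proper, because $\|\Psi(y)\|=x\cdot\tau(x)$ and $\|x\|=\|y\|$. On each open face of the orthant, in the coordinates $z=\log y$, it is the gradient of $z\mapsto G_{\mathbf M}(e^z)$. The Hessian of this function is the corresponding block of $\operatorname{diag}(\sqrt y)\Sigma_{\mathbf M}\operatorname{diag}(\sqrt y)$, which is positive definite. Hence $\Psi$ is injective on the face and has open image there. Properness and preservation of supports make the image closed in the face, so it is the whole face.

Finally, the inverse function theorem gives a $C^1$ or analytic local inverse at every point, including boundary points. It maps nonnegative vectors to nonnegative vectors because $\nabla G_{\mathbf M}>0$ nearby. It therefore extends $\Psi^{-1}$. ∎

We can now verify the comments after Assumption 1. Convex potentials and the stated polynomials satisfy $x\cdot\tau(x)\ge x\cdot\tau(0)$. In the convex case $\Sigma\succeq\operatorname{diag}\tau$. In the polynomial case each monomial is convex in $\log x$, so $\Sigma\succeq\operatorname{diag}\tau(0)$.

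Conversely, suppose (1) has a unique locally Lipschitz solution. Then bounded sets of $\mu$ give bounded sets of $x$, which is the growth condition. The Lipschitz bound also gives a locally uniform lower bound on the singular values of $D\Psi$ in the interior, and this bound extends to the boundary by continuity.

### A.2 Proof of Proposition 3: potential and equilibria

(i) Apply Lemma 9 with $\mathbf M=\mathrm I$ and $\mathbf M=\mathbf R$.

(ii) Write $\chi=\bar\chi^\nu$, $x=\bar x^\nu$ and $\tau^\pi=\rho^\pi\cdot\tau(x)$, so that $\nu_\pi=\chi_\pi\tau^\pi$. Then
$$d\Phi=\sum_\pi\big(\log H_\pi\,d\nu_\pi-\chi_\pi\,d\tau^\pi-\tau^\pi d\chi_\pi\big)=\sum_\pi(\log H_\pi-1)\,d\nu_\pi.$$
Along a segment, with primes denoting derivatives,
$$\Phi''=-\sum_\pi\nu_\pi'\frac{(\tau^\pi)'}{\tau^\pi}=-x'^\top\nabla^2G(x)\,x'-\sum_\pi\frac{\chi_\pi}{\tau^\pi}\big((\tau^\pi)'\big)^2.$$
For convex $G$ this is nonpositive. If it vanishes, then $\nabla^2G(x)x'=0$, so $\tau(x)$ and $H$ are constant along the segment.

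(iii) We use the following average-reward facts, which do not involve $G$ (Puterman, 1994, Chs. 8 and 11; Anonymous, 2026, Lemmas 14 and 22). Under Assumption 2, $\Pi$ is nonempty. For fixed $\tau>0$, the optimal reward rate from every state is $g=\max_{\pi\in\Pi}(r\cdot\rho^\pi)/(\tau\cdot\rho^\pi)$. Moreover, some $h\in\mathbb R^{\mathcal S}$ satisfies
$$r_{sa}-g\tau_{sa}+\sum_{s'}P^a_{ss'}h_{s'}-h_s\le0\quad\text{for all }(s,a). \tag{10}$$

By (ii), any maximizer of $\Phi$ lies in $\mathcal E^*_\Pi$. Now take $\nu\in\mathcal E^*_\Pi$, $x=\bar x^\nu$ and $\tau=\tau(x)$. The flow $x$ is balanced at each state, and $r\cdot x=\nu\cdot H=g=g\,\tau\cdot x$. Summing (10) against $x$ shows that (10) is tight on the support of $x$.

Choose actions proportionally to $x_{sa}$ on $\mathcal S_+=\{s:\sum_ax_{sa}>0\}$, and uniformly elsewhere. This policy leaves $\bar\mu^\nu$ invariant, and $\mathcal S_+\subseteq\mathcal S_1$ is a union of its recurrent classes. Any other recurrent class would lie in $\mathcal S_1$ and be closed under all actions, contrary to Assumption 2. Every recurrent class therefore uses only tight pairs. Averaging (10) over the class shows that its reward rate is $g$, so the policy is optimal from every state. ∎

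## B PROOFS FOR SECTION 3

We first identify the frozen trajectories that exist for all real times, then study the linearization, and finally combine the two by compactness. The field $F$ is $C^1$ and preserves the simplex. We denote its flow by $\phi_t$.

### B.1 Mixing and complete frozen trajectories

**Lemma 10.** *There is $\delta>0$ with the following property. For every $\pi\in\Pi$ and every continuous population path, the chain with generator $Q_\pi(\mu(t))=\operatorname{diag}(\lambda_{s,\pi(s)}(\mu(t)))(P^\pi-\mathrm I)$ moves in unit time from any state to any recurrent state with probability at least $\delta$. In particular, its transient mass, and the norm of any zero-sum solution of its forward equation, contract by the factor $1-\delta$ per unit time.*

*Proof.* Let the rates lie in $[\underline\lambda,\overline\lambda]$. Then $Q_\pi+\overline\lambda\mathrm I\ge\underline\lambda P^\pi$ entrywise, so the unit-time transition matrix dominates $e^{-\overline\lambda}\exp(\underline\lambda P^\pi)$. The recurrent columns of this matrix are positive because there is only one recurrent class. The last assertion follows from closedness of that class and Doeblin's contraction. ∎

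Fix $\nu$. Write $\bar\eta=\bar\eta^\nu$ and $\bar X=X(\bar\eta)$, so that $\bar X_{s,\pi}=\bar\chi^\nu_\pi q_s^\pi$. Their common support $\mathcal J$ consists of the pairs $(s,\pi)$ with $\nu_\pi>0$ and $s$ recurrent for $\pi$. Let $\mathsf P$ be block diagonal with blocks $P^\pi$. Then $F=(\mathsf P^\top-\mathrm I)X$ and $\mathsf P^\top\bar X=\bar X$.

The next lemma follows the entropy argument of Anonymous (2026).

**Lemma 11.** *Every solution $\zeta:\mathbb R\to\mathcal P(\mathcal S\times\Pi)$ of $\dot\zeta=F(\zeta)$ with policy marginal $\nu$ equals $\bar\eta$.*

*Proof.* Apply Lemma 10 from arbitrarily early times. It shows that $\zeta$ vanishes outside $\mathcal J$ and that $\zeta_{s,\pi}\ge\delta\nu_\pi$ on $\mathcal J$. Thus $\zeta$ stays in a compact subset of the open face with support $\mathcal J$.

On that face put $y_j=X_j/\bar X_j$ and $L(\eta)=\sum_{j\in\mathcal J}\eta_j\log y_j-G(BX)$. We have $BX=x(\mu)$ and $\eta_j/X_j=\partial_jG_B(X)$, so $dL=\sum_j\log y_j\,d\eta_j$. Hence, with sums over $\mathcal J$,
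$$\dot L=\sum_{j,k}X_j\mathsf P_{jk}\log\frac{y_k}{y_j}\le\sum_{j,k}X_j\mathsf P_{jk}\Big(\frac{y_k}{y_j}-1\Big)=\sum_k\bar X_ky_k-\sum_jX_j=0.$$
Equality forces $y$ to be constant on each policy block. Then $X_{s,\pi}=\chi_\pi q_s^\pi$ for some $\chi\ge0$, and this $\chi$ solves (2). Uniqueness gives $\chi=\bar\chi^\nu$, and hence $\eta=\bar\eta$.

By LaSalle's principle, both the $\alpha$-limit set and the $\omega$-limit set of $\zeta$ equal $\{\bar\eta\}$. The monotone function $L(\zeta(t))$ therefore has equal limits at $\pm\infty$. It is constant, so $\zeta\equiv\bar\eta$. ∎

### B.2 Linear stability up to the boundary

Let $\mathcal T=\{\xi:\sum_s\xi_{s,\pi}=0\text{ for all }\pi\}$. The field $F$ takes values in $\mathcal T$. Let $\mathsf D_\nu$ be the restriction of $DF(\bar\eta^\nu)$ to $\mathcal T$.

**Lemma 12.** *For every $\nu\in\mathcal P(\Pi)$, all eigenvalues of $\mathsf D_\nu$ have negative real part.*

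*Proof.* Suppose $\mathsf D_\nu\xi=z\xi$, where $\operatorname{Re}z\ge0$ and $\xi$ lies in the complexification of $\mathcal T$. Put $v=DX(\bar\eta)\xi$, so that $z\xi=(\mathsf P^\top-\mathrm I)v$. For $(s,\pi)\notin\mathcal J$ we have $\bar\eta_{s,\pi}=0$, and hence $v_{s,\pi}=\lambda_{s,\pi(s)}(\bar\mu^\nu)\xi_{s,\pi}$.

If $\nu_\pi=0$, then $e^{zt}\xi_{\cdot,\pi}$ is a zero-sum solution of the forward equation of $Q_\pi(\bar\mu^\nu)$. If $\nu_\pi>0$, its transient part solves the forward equation restricted to the transient states. By Lemma 10, both kinds of solution decay, so both vanish. Thus $\xi$ and $v$ are supported on $\mathcal J$.

On $\mathcal J$ put $w_j=v_j/\bar X_j$. Differentiating $\eta=X\odot\nabla G_B(X)$ gives $\xi=\mathsf Sw$, where $\mathsf S$ is the $\mathcal J$-block of $\operatorname{diag}(\sqrt{\bar X})\Sigma_B(\bar X)\operatorname{diag}(\sqrt{\bar X})$. Lemma 9 gives $\mathsf S\succ0$. By stationarity of $\bar X$,
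$$0\le(\operatorname{Re}z)\,w^*\mathsf Sw=\operatorname{Re}\,w^*(\mathsf P^\top-\mathrm I)v=-\frac12\sum_{j,k\in\mathcal J}\bar X_j\mathsf P_{jk}|w_j-w_k|^2.$$
So $w$ is constant on each policy block. Since $\xi$ sums to zero on each block, $w^*\mathsf Sw=w^*\xi=0$. Therefore $w=0$ and $\xi=0$. ∎

### B.3 Proof of Theorem 4: tracking

The matrices $\mathsf D_\nu$ form a compact family. By Lemma 12, each satisfies $\|e^{t\mathsf D_\nu}\|<1/2$ at some time $t$, and this inequality persists for nearby $\nu$. A finite cover gives $\|e^{t\mathsf D_\nu}\|\le Ce^{-ct}$ for all $\nu$. Choose $T_0$ so that this bound is at most $1/4$.

Since $DF$ is uniformly continuous, $F(\eta)=\mathsf D_\nu(\eta-\bar\eta^\nu)+o(\ell(\eta))$ uniformly in $\nu=\nu(\eta)$. Gronwall's inequality and variation of constants give $\delta_0>0$ such that
$$\ell(\eta)\le\delta_0\quad\Longrightarrow\quad\ell(\phi_{T_0}\eta)\le\ell(\eta)/2.$$

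Next, $\sup_\eta\ell(\phi_t\eta)\to0$. Otherwise there are $t_k\to\infty$ and $\eta_k$ with $\ell(\phi_{t_k}\eta_k)$ bounded away from zero. By Arzelà–Ascoli, a subsequence of the paths $t\mapsto\phi_{t_k+t}\eta_k$ converges locally uniformly to a frozen solution $\zeta$ on $\mathbb R$ with $\ell(\zeta(0))>0$. This contradicts Lemma 11.

Take a multiple $T$ of $T_0$ with $\sup_\eta\ell(\phi_T\eta)\le\delta_0/2$. Whether or not $\ell(\eta)\le\delta_0$, we then have $\ell(\phi_T\eta)\le\ell(\eta)/2$.

For the perturbed path and $0\le h\le T$, Gronwall's inequality gives $\|\eta(t+h)-\phi_h\eta(t)\|\le C\int_t^{t+h}\|u\|$. Since $\ell$ is Lipschitz,
$$\ell(t+T)\le\tfrac12\ell(t)+C\int_t^{t+T}\|u\|,\qquad \ell(t+h)\le C\ell(t)+C\int_t^{t+h}\|u\|.$$
Iteration proves (5), and Young's convolution inequality gives (6). ∎

**Remark 13.** Take $\mathcal S=\mathbb Z_{12}$, one action leading from $s$ to $s+1$, and the monotone nonpotential sojourn times $\tau_s=a+x_s+x_{s-3}$ with $a>0$. The only stationary flow is the constant $\bar x$ with $12\bar x(a+2\bar x)=1$. On the Fourier mode $e^{\mathrm i\pi s/6}$, the linearization has eigenvalue
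$$\frac{e^{-\mathrm i\pi/6}-1}{a+(3-\mathrm i)\bar x}.$$
Its real part has the sign of $(3\sqrt3-5)\bar x-(2-\sqrt3)a$, which is positive for small $a$. The equilibrium is then unstable, and with only one policy no revision rule can change this.

## C PROOFS FOR SECTION 4

We repeatedly use Barbalat's lemma: a nonnegative, Lipschitz, integrable function on $[0,\infty)$ tends to zero.

### C.1 Proof of Theorem 5(i): the upper bound

By (4), $\dot\Phi=\kappa\sum_\pi o_\pi\log(\max_\sigma H_\sigma/H_\pi)\ge c\kappa\,\mathrm{Expl}$. Since $\Phi$ is bounded, Barbalat's lemma gives $\mathrm{Expl}\to0$. Compactness then gives $\operatorname{dist}(\nu,\mathcal E^*_\Pi)\to0$. The revision term satisfies $\|u\|\le C\kappa$, so (5) bounds the lag. The last assertion follows from uniform continuity of $\nu\mapsto\bar\eta^\nu$. ∎

### C.2 Proof of Theorem 5(ii): the lower bound

Let $\mathcal S=\mathcal A=\{0,1\}$, and let action $a$ lead to state $a$. Set
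$$r_{00}=r_{11}=1,\qquad r_{01}=r_{10}=\tfrac14,\qquad G(x)=\sum_ix_i+2x_{00}^2+2x_{11}^2.$$
By (1), every sojourn time is at most $3$. Staying therefore earns at rate at least $1/3$, and moving earns at rate $1/4$. An agent can stay at either state forever, so the optimal rate is $\max_ir_i/\tau_i$. At equilibrium this must equal $\sum_i\mu_ir_i/\tau_i$. Hence every equilibrium population has $\mu_{01}=\mu_{10}=0$.

The set $\Pi$ consists of the constant policies $\pi_0,\pi_1$ and the policy that always moves. The last is strictly inferior. The payoff of $\pi_j$ is a strictly decreasing function of $\nu_{\pi_j}$, the same function for both $j$. Thus $\mathcal E^*_\Pi=\{(\frac12,\frac12,0)\}$, and $\nu(t)$ converges to this point by part (i).

Put $\beta_s=\sum_\sigma O_{s,\sigma}/\sum_\sigma o_\sigma$. These weights sum to one and are Lipschitz in time. Eliminating $\gamma$ from (3) by means of $\dot\nu_\pi=\kappa(\gamma_\pi\sum_\sigma o_\sigma-o_\pi)$ gives
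$$\dot\eta_{s,\pi}=F_{s,\pi}-\kappa O_{s,\pi}+\beta_s(\kappa o_\pi+\dot\nu_\pi).$$
Let $w=\eta_{0,\pi_1}+\eta_{1,\pi_0}\le\mu_{01}+\mu_{10}$. At these two pairs $A=0$, $X=\eta$ and $O\le\eta$. Also $o_\pi\ge\nu_\pi/3$ under both mechanisms. Therefore
$$\dot w\ge-(1+\kappa)w+\frac\kappa3\min_j\nu_{\pi_j}+\beta_0\dot\nu_{\pi_1}+\beta_1\dot\nu_{\pi_0}.$$
Apply variation of constants. The contribution of the last two terms tends to zero, by integration by parts, because $\nu_{\pi_j}-\frac12\to0$ and $\beta$ is Lipschitz. Hence $\liminf w\ge\kappa/(6(1+\kappa))$. ∎

## D PROOFS FOR SECTION 5

### D.1 Existence

For $k\ge1$, stop increasing counters at level $k$ and use $\gamma^k_\pi\propto\exp(k\widehat H_\pi(\mu))$. This gives a Lipschitz ODE in finite dimension. It conserves mass, and a zero component has nonnegative derivative; in the event-driven case this uses $\kappa d_\pi/n\le1$. It therefore has a global solution in the simplex.

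These solutions are equi-Lipschitz. Their mean counters are at most $1+C\kappa t$, so the mass above level $n$ is at most $(1+C\kappa t)/n$. A subsequence therefore converges in $\ell^1$, locally uniformly in time, while $\gamma^k$ converges weak-$*$ in $L^\infty$ to some $\gamma$ with values in $\mathcal P(\Pi)$.

Equation (7) is affine in $\gamma$, so its integral form passes to the limit. So does the inequality $\gamma^k\cdot\widehat H\ge\max_\pi\widehat H_\pi-k^{-1}\log|\Pi|$. Hence $\gamma$ is supported on best responses almost everywhere. Omitting the counters gives existence for the dynamics of Theorems 5 and 7.

### D.2 Proof of Theorem 6: convergence at every rate

Fix any solution. Since $\sum_n\|\dot\eta^n\|\le C(1+\kappa)$, we may sum (7) over $n$, and $\eta$ is Lipschitz in time. Define
$$J=\kappa\sum_{n,\pi}\frac{o^n_\pi d_\pi}{n},\qquad D_n=\frac\kappa n\sum_\pi o^n_\pi d_\pi^2,\qquad D=\sum_nD_n.$$
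Here $J$ is the total switching flow, so $u=\dot\eta-F(\eta)$ satisfies $\|u\|\le2J$. As before, $c\nu^n_\pi\le o^n_\pi\le C\nu^n_\pi$.

*Step 1: the counters record $D$.* Summing (7) over states and policies gives $\frac d{dt}\|\eta^n\|=D_{n-1}-D_n$, with $D_0=0$. Fix $T>0$, and let $b_n$ be the mass with counter greater than $n$ at time $T$. All counters start at $1$, so
$$\int_0^TD_n=b_n\le1,\qquad N(T)=1+\sum_{n\ge1}b_n=1+\int_0^TD. \tag{11}$$
In particular $N$ is nondecreasing, and it is finite because $D\le C\kappa$.

*Step 2: the potential controls $D$ up to the lag.* Since $H(\nu)=\widehat H(\bar\mu^\nu)$ and $\|\mu-\bar\mu^\nu\|\le\ell$, we have
$$|\log H_\pi(\nu)-\log\widehat H_\pi(\mu)|\le C\ell\quad\text{for all }\pi. \tag{12}$$
If $\gamma_\sigma>0$, then $\log(\widehat H_\sigma/\widehat H_\pi)=-\log(1-d_\pi)\ge d_\pi$. As in (4),
$$\dot\Phi=\kappa\sum_{n,\pi,\sigma}\frac{o^n_\pi d_\pi}{n}\gamma_\sigma\log\frac{H_\sigma}{H_\pi}\ge D-CJ\ell. \tag{13}$$
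Integrate, and use (11), boundedness of $\Phi$, the inequality $2J\ell\le J^2+\ell^2$, and (6). This gives
$$N(T)+\int_0^T\ell^2\le C+C\int_0^TJ^2. \tag{14}$$

*Step 3: the switching flow is only logarithmic in $N$.* By Cauchy–Schwarz,
$$J^2\le\Big(\sum_{n,\pi}o^n_\pi\Big)\Big(\kappa^2\sum_{n,\pi}\frac{o^n_\pi d_\pi^2}{n^2}\Big)\le C\kappa\sum_n\frac{D_n}{n}.$$
Integrate and apply (11). The terms of $\sum_nb_n/n$ with $n\le N(T)$ total at most $1+\log N(T)$. The others total at most $\sum_nb_n/N(T)\le1$. Therefore
$$\int_0^TJ^2\le C\kappa\big(2+\log N(T)\big). \tag{15}$$
Together, (14) and (15) give $N(T)\le C+a(2+\log N(T))$ with $a=C\kappa$. Since $a\log N\le N/2+a\log(2a)$, it follows that $N(T)\le CK$ for all $T$. Substituting back into (15) and (14) yields $\int_0^\infty\ell^2\le CK$.

*Step 4: exploitability.* Put $M=\sum_\pi\nu_\pi d_\pi$. By (12), $\mathrm{Expl}\le C(M+\ell)$. A second use of Cauchy–Schwarz gives
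$$M^2\le\Big(\sum_{n,\pi}n\nu^n_\pi\Big)\Big(\sum_{n,\pi}\frac{\nu^n_\pi d_\pi^2}{n}\Big)\le\frac{C\,N\,D}{\kappa}.$$
By (11), $\int_0^\infty M^2\le CK^2/\kappa$. Since $K\ge\kappa\log2$, this proves (8). Barbalat's lemma gives $\mathrm{Expl}^2+\ell^2\to0$. This continuous function on the compact simplex vanishes exactly on $\mathcal E^*$, so the solution converges exactly. ∎

### D.3 Proof of Theorem 7: rates and point convergence

(i) Now put $J=\kappa\sum_\pi o_\pi d_\pi$ and $D=\kappa\sum_\pi o_\pi d_\pi^2$. Then $J^2\le C\kappa D$, and the inequality in (13) still holds. With (6), it gives
$$\int_t^TD\le\Phi(\nu(T))-\Phi(\nu(t))+C\ell(t)^2+C\kappa\int_t^TD.$$
Choose $\kappa_0\le1$ with $C\kappa_0\le1/2$, and absorb the last term. From here on, constants may depend on the fixed $\kappa$. Using (6) again, we find that $W=D+\ell^2$ is integrable.

Payoffs are bounded above and below, so $-\log(1-d_\pi)\le Cd_\pi$. Hence (4) and (12) give
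$$|\dot\Phi|\le CW,\qquad\sum_\pi\nu_\pi\Big(\log\frac{\max_\sigma H_\sigma}{H_\pi}\Big)^2\le CW. \tag{16}$$
Thus $\mathrm{Expl}^2+\ell^2$ is integrable, and exact convergence follows as before. Also $\Phi(\nu(t))$ has a limit $\Phi_\infty$. With $U(t)=\int_t^\infty W$, we have shown that
$$c\,|\Phi_\infty-\Phi(\nu(t))|\le U(t)\le C|\Phi_\infty-\Phi(\nu(t))|+CW(t). \tag{17}$$
The function $W$ is bounded. If $U$ reaches zero, the trajectory rests in $\mathcal E^*$ from then on, so we may assume $U>0$.

(ii) Concavity and (16) give
$$\max\Phi-\Phi\le\sum_\pi\nu_\pi\log(\max_\sigma H_\sigma/H_\pi)\le C\sqrt W.$$
Hence $\Phi_\infty=\max\Phi$, and (17) yields $U^2\le CW=-C\dot U$. Thus $U\le C/t$, which bounds the potential gap.

Since $\nabla\Phi$ is Lipschitz, a step of size $c\,\mathrm{Expl}$ from $\nu$ toward a best response raises $\Phi$ by at least a constant times $\mathrm{Expl}^2$. So $\mathrm{Expl}^2\le C/t$. Finally, (5) with $t_0=t/2$ and Cauchy–Schwarz give $\ell(t)\le Ce^{-ct/2}+C\sqrt{U(t/2)}$.

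(iii) The function $\psi(z)=\Phi(z\odot z)$ is analytic on the Euclidean unit sphere. At $z=\sqrt\nu$, the squared length of its spherical gradient is $4\operatorname{Var}_\nu(\log H)$, which is at most $CW$ by (16).

We use the gradient inequality of Łojasiewicz (1963). For an analytic function $\psi$ on a compact analytic manifold and any value $a$, there are $\theta\in[\frac12,1)$ and $C$ such that $|\psi-a|^\theta\le C|\nabla\psi|$ wherever $|\psi-a|$ is sufficiently small. With $a=\Phi_\infty$, (17) gives $U^\theta\le C\sqrt W$ for large $t$. Therefore
$$-\frac d{dt}U^{1-\theta}=(1-\theta)U^{-\theta}W\ge c\sqrt W\ge cJ.$$
So $\int_0^\infty J$, the expected number of switches per agent, is finite. Since $\|\dot\nu\|\le2J$, the marginal converges. Since $\ell\to0$, so does $\eta$, and its limit lies in $\mathcal E^*$ by (i). ∎

## E PROOFS FOR SECTION 6

### E.1 The error in realized rewards

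Each $Y_\pi$ is an average of the numbers $r_i\lambda_i(\mu)$, so $c\le Y_\pi\le C$. The switching flows therefore satisfy
$$c\kappa\nu_\pi\nu_\sigma[Y_\sigma-Y_\pi]^+\le\kappa o_\pi p_{\pi\sigma}\le C\kappa\nu_\pi\nu_\sigma[Y_\sigma-Y_\pi]^+. \tag{18}$$
Define
$$v_\pi=\sum_\sigma\nu_\sigma|Y_\pi-Y_\sigma|,\qquad V=\sum_{\pi,\sigma}\nu_\pi\nu_\sigma(Y_\pi-Y_\sigma)^2,\qquad\epsilon_\pi=|Y_\pi-H_\pi(\nu)|,\qquad Z=\sum_\pi\nu_\pi\epsilon_\pi^2.$$
Jensen's inequality gives $\sum_\pi\nu_\pi v_\pi^2\le V$. By (18), the revision term $u$ obeys
$$|\dot\nu_\pi|\le\|u_{\cdot,\pi}\|\le C\kappa\nu_\pi v_\pi,\qquad\|u\|\le C\kappa\sqrt V. \tag{19}$$
In particular, policy masses stay positive at finite times. The field is locally Lipschitz where they are positive, and it preserves the simplex. The solution is therefore global and unique.

**Lemma 14.** *There is $c_0>0$ such that, for every $\pi$,*
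$$\epsilon_\pi(t)\le C\ell(t)+Ce^{-c_0t}+C\int_0^te^{-c_0(t-t')}\big(\ell+\|u\|+\kappa v_\pi\big)\,dt'. \tag{20}$$
*If $\kappa$ is below a constant depending only on the game, then $\int_0^TZ\le C+C\kappa^2\int_0^TV$ for all $T$.*

*Proof.* Let $\xi=\eta_{\cdot,\pi}/\nu_\pi$, and let
$$\bar\xi_s=\frac{q^\pi_s\tau_{s,\pi(s)}(\bar x^\nu)}{\rho^\pi\cdot\tau(\bar x^\nu)}.$$
The probability vector $\bar\xi$ is Lipschitz in $\nu$ on the closed simplex, and $Q_\pi(\bar\mu^\nu)^\top\bar\xi=0$. Hence
$$\frac d{dt}(\xi-\bar\xi)=Q_\pi(\mu)^\top(\xi-\bar\xi)+\big(Q_\pi(\mu)-Q_\pi(\bar\mu^\nu)\big)^\top\bar\xi+\frac{u_{\cdot,\pi}-\dot\nu_\pi\xi}{\nu_\pi}-\dot{\bar\xi}.$$
The last three terms have zero sum. By (19), their norms total at most $C(\ell+\kappa v_\pi+\|u\|)$. Moreover,
$$Y_\pi=\sum_sr_{s,\pi(s)}\lambda_{s,\pi(s)}(\mu)\,\xi_s,\qquad H_\pi=\sum_sr_{s,\pi(s)}\lambda_{s,\pi(s)}(\bar\mu^\nu)\,\bar\xi_s,$$
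so $\epsilon_\pi\le C(\ell+\|\xi-\bar\xi\|)$. Lemma 10 and variation of constants now give (20).

For small $\kappa$, (19) implies $\sqrt{\nu_\pi(t)}\le e^{c_0(t-t')/2}\sqrt{\nu_\pi(t')}$ for $t'\le t$. Multiply (20) by $\sqrt{\nu_\pi(t)}$, move this weight inside the integral, and apply Young's inequality. Summing the squares over $\pi$ gives
$$\int_0^TZ\le C+C\int_0^T\big(\ell^2+\|u\|^2+\kappa^2V\big).$$
The claim follows from (6) and (19). ∎

### E.2 Proof of Theorem 8: model-free convergence

*Step 1: revision dies out.* By (4), (18) and Cauchy–Schwarz,
$$\dot\Phi\ge c\kappa V-C\kappa\sqrt{VZ}\ge\tfrac12c\kappa V-C\kappa Z.$$
Integrate and apply Lemma 14. For small $\kappa$ the term of order $\kappa^3\int V$ can be absorbed, so $V$ and $Z$ are integrable. Both are Lipschitz in time, because $\eta$ and the conditional laws $\xi$ are. Hence $V,Z\to0$. By (19) and (5), also $\|u\|\to0$ and $\ell\to0$.

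*Step 2: the payoffs converge.* Since $V,Z\to0$, at every limit point of $\nu(t)$ the payoffs $H_\pi$ agree on the support. By concavity, such a point maximizes $\Phi$ on the face spanned by its support. By Proposition 3(ii), two limit points with the same support have the same $H$, and hence the same $\nu\cdot H$.

There are finitely many supports, and the limit set of $\nu(t)$ is connected. Therefore $H(\nu(t))\to H^\infty$ and $\nu\cdot H\to g$ for some $H^\infty$ and $g$. Using $V,Z\to0$ again, we obtain
$$\sum_\pi\nu_\pi|Y_\pi-g|\to0. \tag{21}$$

*Step 3: no superior policy is overlooked.* Suppose $a:=H^\infty_\sigma-g>0$ for some $\sigma$, and put $\bar\epsilon=\limsup\epsilon_\sigma$. By (21), $\limsup v_\sigma\le a+\bar\epsilon$. Then (20) gives $\bar\epsilon\le C\kappa(a+\bar\epsilon)$.

Choose $\kappa_1$ small enough for the preceding steps and so that $C\kappa_1\le1/3$ here. This choice does not depend on $a$ or on the trajectory. It gives $\bar\epsilon\le a/2$, so $\liminf Y_\sigma\ge g+a/2$. Now
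$$\frac{\dot\nu_\sigma}{\nu_\sigma}=\kappa\sum_\pi o_\pi[1-Y_\pi/Y_\sigma]^+-\kappa\frac{o_\sigma}{\nu_\sigma}\sum_\pi\nu_\pi[1-Y_\sigma/Y_\pi]^+.$$
By (21), the first term has a positive lower limit and the second tends to zero. Thus $\nu_\sigma$ eventually grows exponentially, which is impossible.

We conclude that $\max_\pi H^\infty_\pi=g$, that is, $\mathrm{Expl}\to0$. Together with $\ell\to0$, this proves exact convergence. ∎
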